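# The Margins of Boosting and Steepest Descent on Nonseparable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separable data, AdaBoost and other steepest descent methods seek large margins. A general training set instead has a *hard core*, on which every linear predictor without negative margins must abstain, and a best margin $\gamma$ available on the remaining examples. This manuscript determines how much of $\gamma$ steepest descent attains under the exponential, logistic, and softmax losses:

- For every norm, shrinkage $\nu\in(0,1]$ gives margin at least $(1-\nu/2)\gamma-O(1/\ln t)$, and the factor $1-\nu/2$ is optimal for AdaBoost at every $\nu$;
- Every sufficiently small fixed $\nu$ gives exactly $\gamma$ when the norm is polyhedral or has a smooth dual, but this fails for the spectral norm;
- With prescribed step lengths, coordinate, sign, and spectral descent can attain an arbitrarily small fraction of $\gamma$.

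## 1 Introduction

Margins entered the study of boosting when Schapire et al. (1998) observed that AdaBoost keeps strengthening its vote after the training error has vanished. AdaBoost need not reach the best margin (Rudin et al., 2004), but it comes arbitrarily close once its steps are shrunk (Zhang and Yu, 2005; Telgarsky, 2013). This is now understood as one case of a general implicit bias: steepest descent in a given norm maximizes the margin in that norm (Gunasekar et al., 2018).

All of these results assume separable data. A single input occurring with two labels violates the assumption, and such inputs are routine in problems like next-token prediction. The question of implicit bias nevertheless remains, since the iterates diverge whenever the risk has no minimizer. For Euclidean gradient descent, Ji and Telgarsky (2019) identified their direction: it abstains on a hard core of examples and maximizes the margin on the others. For boosting, the margins off the hard core were known only to exceed some positive constant eventually (Telgarsky, 2013). For other norms, no guarantee appears to be known.

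The Euclidean case is special because its step is linear in the gradient. The hard core then moves the iterate only within the span of its own examples. In any other geometry, the residual gradient of the hard core also influences the step in the divergent directions. This residual can oscillate forever, and can remain as large as the gradient of all other examples together.

This manuscript shows that the oscillation costs at most a fraction $\nu/2$ of the margin, where $\nu$ is the shrinkage, and that AdaBoost can lose this entire amount. On any fixed data set, however, the loss for AdaBoost is exactly zero once $\nu$ is small enough. Spectral descent has no such threshold, and normalized steps can lose almost the entire margin.

### 1.1 Outline

Section 2 introduces the risks, the hard core, and the algorithms. Section 3 shows that a suitably rescaled gradient is nearly feasible for the dual of the margin problem, so the gradient norm is asymptotically at least $\gamma$ times the suboptimality. Section 4 converts this inequality into the factor $1-\nu/2$ and gives the matching instance.

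Section 5 studies when the factor can be removed. The polyhedral case, which includes AdaBoost, takes the most work: the dual variables on and off the hard core evolve on different time scales, and the dual optimum need not be unique. Section 6 treats normalized steps. Supporting results and the verification of two counterexamples appear in the appendices.

### 1.2 Related Work

The hard core decomposition used here is that of Telgarsky (2012); a parallel decomposition is due to Mukherjee et al. (2013). Both works obtain an $O(1/t)$ rate for the risk by lower bounding the gradient norm with an instance-dependent multiple of the suboptimality. Theorem 3.3 identifies the best asymptotic multiple, which is what a margin guarantee needs. The oscillation behind Theorem 4.3 is that of the three-example instance of Schapire (2010).

The closest work on margins is Telgarsky (2013). For separable data, it obtains the factor $1-\nu/2$ by comparing the decrease of the logarithm of the risk with the length of the path. Section 4 applies this comparison to the suboptimality. Other separable results cover gradient descent (Soudry et al., 2018), general norms (Gunasekar et al., 2018), and normalized steps, including sign and spectral descent (Nacson et al., 2019; Fan et al., 2025).

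Without separability, the Euclidean result of Ji and Telgarsky (2019) was extended to general losses by Ji et al. (2020), and to next-token prediction by Thrampoulidis (2024).

Two further techniques are borrowed. Section 5.1 uses the decrease of a smooth function of the gradient, as in dual space preconditioning (Maddison et al., 2021). Section 5.2 uses a relative entropy potential, a standard device in boosting (Collins et al., 2002), together with the error bound of Hoffman (1952).

## 2 Setup

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual $\|\cdot\|_*$, and write $|\cdot|$ for the Euclidean norm. The data form a matrix $A\in\mathbb R^{m\times n}$ whose rows, not necessarily distinct, satisfy $\|a_i\|_*\le1$. The unnormalized margin of $w$ on row $i$ is $\langle a_i,w\rangle$. The risk is

$$
f(w):=\sum_k c_k\ln\Big(b+\sum_{i\in I_k}e^{-\langle a_i,w\rangle}\Big),
$$

where the groups $I_k$ partition $[m]$ and the weights $c_k>0$ sum to one. Either $b=1$, or $b=0$ and there is a single group.

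**Example 2.1.** The case $b=0$ is the logarithm of the exponential risk. The case $b=1$ with singleton groups is logistic regression. For softmax regression with features $\phi$, take $b=1$ and let an example $(x,y)$ contribute the group of rows $\phi(x,y)-\phi(x,y')$ with $y'\ne y$. ◇

The quantity $\langle v,\nabla^2f(w)v\rangle$ is an average of variances of random variables with values in $\{0\}\cup\{\langle a_i,v\rangle\}_i$. Hence

$$
0\le\langle v,\nabla^2f(w)v\rangle\le\|v\|^2. \tag{2.1}
$$

**Definition 2.2.** The *hard core* $H$ consists of those $i$ for which some $\psi\ge0$ has $A^\top\psi=0$ and $\psi_i>0$. Set

$$
E:=[m]\setminus H,\qquad V:=\operatorname{span}\{a_i:i\in H\},\qquad K:=V^\perp,
$$

and let $P$ be the orthogonal projection onto $V$. ◇

**Theorem 2.3** (Telgarsky, 2012, Section 5.3). *There is a $\psi\ge0$ with $A^\top\psi=0$ and support exactly $H$. There is also a $u\in K$ with $\langle a_i,u\rangle>0$ for all $i\in E$.*

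The data are separable when $H$ is empty, and $f$ has a minimizer when $E$ is empty. **From now on the instance is assumed *mixed*: both $H$ and $E$ are nonempty.** Every $w$ then has a nonpositive margin on some row of $H$, so $f\ge0$.

**Definition 2.4.** The margin of $w\ne0$ and the maximum margin are

$$
M(w):=\min_{i\in E}\frac{\langle a_i,w\rangle}{\|w\|},\qquad
\gamma:=\max_{u\in K,\ \|u\|\le1}\ \min_{i\in E}\langle a_i,u\rangle>0.
$$

The set of maximizers is $\mathcal U$. ◇

Pairing with $\psi$ shows that $Au\ge0$ forces $u\in K$. Thus $\gamma$ is the best margin on $E$ among all predictors without a negative margin.

Write $\epsilon(w):=f(w)-\inf f$ and $\delta(w):=\|\nabla f(w)\|_*$. Starting from any $w_0$, *steepest descent* iterates

$$
g_t:=-\nabla f(w_t),\qquad v_t\in\operatorname*{argmax}_{\|v\|\le1}\langle g_t,v\rangle,\qquad w_{t+1}:=w_t+\alpha_tv_t.
$$

A subscript $t$ denotes evaluation at $w_t$, and $S_t:=\sum_{s<t}\alpha_s$ is the path length.

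The guarantees below allow any maximizer $v_t$. The counterexamples use the customary ones: a signed coordinate vector for $\ell^1$; the entrywise sign of $g_t$ for $\ell^\infty$, with $\operatorname{sign}(0)\in\{0,\pm1\}$; and the polar factor of $g_t$, from a full or reduced singular value decomposition, for the spectral norm.

**Definition 2.5.** The steps have *shrinkage* $\nu\in(0,1]$ if $\alpha_t=\nu\delta_t$ for all $t$, or if $b=0$ and $\alpha_t=\nu\operatorname{artanh}\delta_t$ for all $t$. ◇

With the $\ell^1$ norm and $A_{ij}=y_ih_j(x_i)$, the second choice is AdaBoost with shrinkage $\nu$, and $\delta_t$ is the edge of the chosen weak learner.

**Lemma 2.6.** *Under shrinkage $\nu$, one has $\epsilon_t-\epsilon_{t+1}\ge\nu\delta_t^2/2$. Moreover $\sum_t\delta_t^2<\infty$, $\alpha_t=\nu\delta_t+O(\delta_t^3)$, and*

$$
\epsilon_t-\epsilon_{t+1}\ge\big(1-\nu/2-O(\delta_t^2)\big)\alpha_t\delta_t. \tag{2.2}
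$$

*Proof.* By (2.1), $\epsilon_t-\epsilon_{t+1}\ge\alpha_t\delta_t-\alpha_t^2/2$. This gives the first claim when $\alpha_t=\nu\delta_t$.

For the other step size, $\delta_t$ is an average of the numbers $\langle a_i,v_t\rangle\in[-1,1]$ with positive weights. One of these numbers is nonpositive, so $\delta_t<1$. Convexity of the exponential gives

$$
f(w_t+\alpha v_t)-f(w_t)\le\ln(\cosh\alpha-\delta_t\sinh\alpha).
$$

At $\alpha=\operatorname{artanh}\delta_t$ the right side is $\frac12\ln(1-\delta_t^2)\le-\delta_t^2/2$, and convexity of $f$ yields the first claim.

Summing the first claim gives $\sum_t\delta_t^2<\infty$, so $\delta_t\to0$. The expansion of $\alpha_t$ follows, and inserting it into the first inequality of the proof gives (2.2). ∎

## 3 Dual Problem

This section relates the gradient of the risk to the dual of the margin problem. The first step is to separate the contribution of the hard core. For $i\in I_k\cap E$, set

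$$
D_k(w):=b+\sum_{j\in I_k\cap H}e^{-\langle a_j,w\rangle},\qquad
T_i(w):=\frac{c_ke^{-\langle a_i,w\rangle}}{D_k(w)},\qquad
f_H:=\sum_kc_k\ln D_k,
$$

so that

$$
f=f_H+\sum_kc_k\ln\Big(1+\frac1{c_k}\sum_{i\in I_k\cap E}T_i\Big). \tag{3.1}
$$

The function $f_H$ depends only on $Pw$. For nonzero $v\in V$, the numbers $\langle a_j,v\rangle$ with $j\in H$ are not all zero, and their $\psi$-weighted sum vanishes. They therefore take both signs. It follows that $f_H$ tends to infinity along every ray in $V$, and, by the variance formula, that its Hessian is positive definite on $V$.

Consequently $f_H$ has compact sublevel sets in $V$ and a unique minimizer $\bar w\in V$. Moving from $\bar w$ along any element of $\mathcal U$ shows that $\inf f=f_H(\bar w)$. The matrix $Q:=\nabla^2f_H(\bar w)$ is positive definite on $V$, vanishes on $K$, and satisfies the bound (2.1).

For $i\in I_k\cap E$, put

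$$
\mu_i:=T_i(\bar w),\qquad \tilde a_i:=a_i+\nabla\ln D_k(\bar w)\in a_i+V.
$$

For $p$ in the probability simplex $\Delta_E$ and $\xi\in V$, define

$$
\Gamma(p,\xi):=\sum_{i\in E}p_i\tilde a_i-Q\xi,\qquad N(p,\xi):=\|\Gamma(p,\xi)\|_*.
$$

**Proposition 3.1.** $\gamma=\min\{N(p,\xi):p\in\Delta_E,\ \xi\in V\}$.

*Proof.* By the minimax theorem, $\gamma$ is the minimum over $p$ of the norm of $\sum_ip_ia_i$ as a functional on $K$. That norm is the least dual norm of a vector in $\sum_ip_ia_i+V$, and this affine space is the range of $\Gamma(p,\cdot)$. ∎

Every primal point determines a dual point. Write $w=\bar w+x+y$ with $x\in V$ and $y\in K$, and set

$$
Z:=\sum_{i\in E}\mu_ie^{-\langle a_i,y\rangle},\qquad
\pi_i:=\frac{\mu_ie^{-\langle a_i,y\rangle}}{Z}.
$$

The dual point is $(\pi,x/Z)$.

**Lemma 3.2.** *Uniformly over any sublevel set of $f$,*

$$
\min_{i\in E}\langle a_i,w\rangle\ge\ln(1/\epsilon)-O(1), \tag{3.2}
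$$

$$
Z+|x|=O(\delta),\qquad \epsilon=Z+O(\delta^2),\qquad -\nabla f(w)=Z\,\Gamma(\pi,x/Z)+O(\delta^2). \tag{3.3}
$$

*Proof.* Since $f_H\le f$, the vector $x$ is bounded, so each $D_k$ is bounded above and away from zero. Since $f-f_H\le\epsilon$, equation (3.1) gives $T_i=O(\epsilon)$, which proves (3.2).

Next, $T_i=Z\pi_ie^{O(|x|)}$, so $Z$ is bounded and

$$
\nabla T_i=-T_i\,(a_i+\nabla\ln D_k(w))=-Z\pi_i\tilde a_i+O(Z|x|).
$$

Also $f_H(w)-f_H(\bar w)=O(|x|^2)$ and $\nabla f_H(w)=Qx+O(|x|^2)$. Inserting these estimates into (3.1) and its gradient gives the two expansions in (3.3), with errors $O((Z+|x|)^2)$.

It remains to show $Z+|x|=O(\delta)$. Any $u\in\mathcal U$ is orthogonal to $\nabla f_H$ and to every $\nabla D_k$. Hence, for some constant $c>0$,

$$
\delta\ge\langle-\nabla f(w),u\rangle
=\sum_k\frac{\sum_{i\in I_k\cap E}T_i\langle a_i,u\rangle}{1+c_k^{-1}\sum_{i\in I_k\cap E}T_i}\ge cZ.
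$$

Finally, $f_H$ is strongly convex on bounded subsets of $V$, and $\nabla f-\nabla f_H=O(Z)$. Thus $|x|=O(|\nabla f_H(w)|)=O(\delta+Z)=O(\delta)$. ∎

**Theorem 3.3.** *Uniformly over any sublevel set of $f$,*

$$
\frac1\delta\le\frac1{\gamma\epsilon}+O(1).
$$

*Proof.* By (3.3) and Proposition 3.1,

$$
\delta\ge\gamma Z-O(\delta^2)=\gamma\epsilon-O(\delta^2).
$$

There is nothing to prove if $\delta\ge\gamma\epsilon$. Otherwise $\delta^2\le\gamma\epsilon\delta$, and dividing the display by $\gamma\epsilon\delta$ gives the claim. ∎

In particular $\delta\ge c\epsilon$ for some $c>0$. Under shrinkage $\nu$, Lemma 2.6 then shows that $1/\epsilon_t$ increases by at least $c^2\nu/2$ per step. Therefore

$$
\epsilon_t=O(1/t),\qquad Pw_t\to\bar w. \tag{3.4}
$$

## 4 Approximate Margin Maximization

By (3.2), the unnormalized margins grow at least as fast as $\ln(1/\epsilon_t)$. A margin guarantee therefore follows from a bound on the path length, which Theorem 3.3 provides.

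**Proposition 4.1.** *Suppose $\epsilon_t$ decreases to zero, and let $c>0$.*

1. *If $c\alpha_t\le(\epsilon_t-\epsilon_{t+1})/\delta_t+e_t$, where the partial sums of $e_t$ are bounded above, then $c\gamma S_t\le\ln(1/\epsilon_t)+O(1)$.*
2. *If $c\gamma S_t\le\ln(1/\epsilon_t)+O(1)$, then*
$$
c\gamma-O\Big(\frac1{\ln(1/\epsilon_t)}\Big)\le M(w_t)\le\gamma+O\Big(\frac1{\ln(1/\epsilon_t)}\Big).
$$

*Proof.* By Theorem 3.3,

$$
\frac{\epsilon_t-\epsilon_{t+1}}{\delta_t}\le\frac1\gamma\ln\frac{\epsilon_t}{\epsilon_{t+1}}+O(\epsilon_t-\epsilon_{t+1}),
$$

and summing proves the first part. For the second, (3.2) and $\|w_t\|\le S_t+\|w_0\|$ give

$$
\min_{i\in E}\langle a_i,w_t\rangle\ge c\gamma\|w_t\|-O(1).
$$

Since $Pw_t$ is bounded, the same minimum is at most $\gamma\|w_t\|+O(1)$. Divide by $\|w_t\|$, which is at least $\ln(1/\epsilon_t)-O(1)$ by (3.2). ∎

**Theorem 4.2.** *For any norm, steepest descent with shrinkage $\nu\in(0,1]$ satisfies*

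$$
\Big(1-\frac\nu2\Big)\gamma-O\Big(\frac1{\ln t}\Big)\le M(w_t)\le\gamma+O\Big(\frac1{\ln t}\Big).
$$

*If instead $\alpha_t=\nu_t\delta_t$ with $\nu_t\in(0,1]$, $\nu_t\to0$, and $\sum_t\nu_t=\infty$, then $M(w_t)\to\gamma$.*

*Proof.* By (2.2), Proposition 4.1 applies with $c=1-\nu/2$ and $e_t=O(\delta_t^3)$. The rate follows from (3.4).

With variable steps, (2.1) gives $\epsilon_t-\epsilon_{t+1}\ge(1-\nu_t/2)\alpha_t\delta_t$. As in (3.4), $1/\epsilon_t$ increases by at least a constant multiple of $\nu_t$, so $\epsilon_t\to0$. Proposition 4.1 now applies with every $c<1$, with only finitely many nonzero $e_t$. ∎

Since $Pw_t$ is bounded, $M(w_t)\to\gamma$ implies that every limit point of $w_t/\|w_t\|$ lies in $\mathcal U$. Note also that $\gamma$ cannot be replaced by a larger constant in Theorem 3.3, as the same proof would then produce margins above $\gamma$.

The factor $1-\nu/2$ is also optimal, even for binary weak learners.

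**Theorem 4.3.** *Let $\nu\in(0,1]$ and $\theta>1-\nu/2$. There is a mixed instance with entries in $\{-1,+1\}$ and $\gamma=1$ on which AdaBoost with shrinkage $\nu$, started at zero, has $M(w_t)\le\theta$ for all $t\ge1$, however ties are broken.*

(The proof is in Appendix B.1.) In this instance, inferior weak learners overshoot on the hard core in alternating directions. Each overshoot raises the edge of the next such learner, in the steady state by a factor $1/(1-\nu/2)$. As a result, the two learners which form the optimal vote are never selected. In particular, the worst case for ordinary AdaBoost is exactly half of the maximum margin.

## 5 Exact Margin Maximization

The instance in Theorem 4.3 depends on $\nu$. This section fixes the instance first, and asks whether a small constant $\nu$ attains $\gamma$ itself. The answer depends on the norm.

### 5.1 Smooth Dual Norms

Call the dual norm *$L$-smooth* if $\Phi:=\frac12\|\cdot\|_*^2$ is differentiable and, for all $g$ and $d$,

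$$
\Phi(g+d)\le\Phi(g)+\langle\nabla\Phi(g),d\rangle+\frac L2\|d\|_*^2.
$$

The $\ell^p$ and Schatten $p$-norms with $1<p\le2$ have $L$-smooth duals with $L=1/(p-1)$ (Ball et al., 1994).

**Theorem 5.1.** *If the dual norm is $L$-smooth and $\alpha_t=\nu\delta_t$ with $0<\nu\le\min\{1,1/L\}$, then $M(w_t)=\gamma+O(1/\ln t)$.*

*Proof.* The step is $d_t:=w_{t+1}-w_t=\nu\nabla\Phi(g_t)$. Write $g_t-g_{t+1}=B_td_t$, where $B_t$ is the average Hessian along the step, and set $\chi_t:=\langle d_t,B_td_t\rangle$. By (2.1) and the Cauchy–Schwarz inequality for $B_t$, one has $\|B_td_t\|_*^2\le\chi_t$. Hence

$$
\Phi(g_{t+1})\le\Phi(g_t)-\frac{\chi_t}\nu+\frac{L\chi_t}2\le\Phi(g_t)-\frac{\chi_t}{2\nu},
$$

so $\chi_t\le\nu(\delta_t^2-\delta_{t+1}^2)\le2\nu\delta_t(\delta_t-\delta_{t+1})$. Convexity gives

$$
\epsilon_t-\epsilon_{t+1}\ge\langle g_{t+1},d_t\rangle=\alpha_t\delta_t-\chi_t.
$$

Apply Proposition 4.1 with $c=1$ and $e_t=2\nu(\delta_t-\delta_{t+1})$, and then (3.4). ∎

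### 5.2 Polyhedral Norms

For polyhedral norms, the oscillation on the hard core can persist at every step size. It nevertheless stops costing margin once $\nu$ is small.

**Theorem 5.2.** *Suppose the unit ball is a polytope. There is a $\nu_0>0$, depending only on $f$ and the norm, such that steepest descent with any shrinkage $\nu\le\nu_0$ and any $w_0$ satisfies*

$$
M(w_t)=\gamma+O\Big(\frac1{\ln t}\Big),\qquad
\operatorname{dist}\Big(w_t,\ \frac{\ln t}\gamma\,\mathcal U\Big)=O(1).
$$

This covers AdaBoost and $\ell^\infty$ steepest descent, with no uniqueness or nondegeneracy assumption. By Theorem 4.3, the threshold must depend on the data.

The proof first shows that the dual iterates remain close to the set of dual optima. The hard core variable $x_t/Z_t$ moves quickly and is treated first; the distribution $\pi_t$ moves slowly and is treated second. A self-bounding argument then shows that steps toward suboptimal vertices have finite total length.

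In this subsection, $C,C_1,C_2$ depend only on $f$ and the norm, and $C$ may change between occurrences. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $t\to\infty$ along a fixed run. Put

$$
N_0(p):=\min_{\xi\in V}N(p,\xi),\qquad \Xi(p):=\operatorname*{argmin}_{\xi\in V}N(p,\xi),
$$

and measure distances in $V$ by $|\xi|_Q:=\langle\xi,Q\xi\rangle^{1/2}$. Both $N$ and $N_0$ are Lipschitz.

The set $\Xi(p)$ is defined by the inequalities $\langle\Gamma(p,\xi),v\rangle\le N_0(p)$, one for each vertex $v$ of the unit ball. The coefficients of $\xi$ in this system do not depend on $p$, so Hoffman's bound (Theorem A.1) gives

$$
\operatorname{dist}_Q(\xi,\Xi(p))\le C_1\big(N(p,\xi)-N_0(p)\big). \tag{5.1}
$$

Write $\xi_t:=x_t/Z_t$, $h_t:=\Gamma(\pi_t,\xi_t)$, and $N_t:=\|h_t\|_*$. Proposition 3.1 gives $N_t\ge\gamma$, and hence $|\xi_t|\le CN_t$. Since $\delta_t\to0$, equation (3.3) gives $\delta_t/Z_t=(1+o(1))N_t$ and $g_t/Z_t=h_t+o(N_t)$. Thus

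$$
\langle h_t,v\rangle=(1-o(1))N_t\quad\text{for every maximizer $v$ at time $t$}. \tag{5.2}
$$

A single step multiplies $Z$ and each $\pi_i$ by $e^{O(\alpha_t)}$, so

$$
\pi_{t+1}=\pi_t+o(1),\qquad \xi_{t+1}=\xi_t+\nu N_tPv_t+o(N_t). \tag{5.3}
$$

That is, $\xi_t$ follows a perturbed subgradient method for $N(\pi_t,\cdot)$.

**Lemma 5.3.** *If $\nu$ is below a threshold depending only on $f$ and the norm, then for all large $t$,*

$$
N_t\le N_0(\pi_t)+C\nu,\qquad \|h_{t+1}-h_t\|_*\le C\nu.
$$

*Moreover $\xi_t$ is bounded, $\epsilon_t/Z_t\to1$, and $\delta_t/\epsilon_t=N_t+o(1)$.*

*Proof.* Let $\xi^*$ be the point of $\Xi(\pi_t)$ nearest to $\xi_t$, and let $r_t$ be its distance. Then $r_t\le C_1N_t$ and $N_t\le C_2(1+r_t)$. By (5.1) and (5.2),

$$
\langle Q(\xi_t-\xi^*),v_t\rangle=\langle\Gamma(\pi_t,\xi^*)-h_t,v_t\rangle
\le N_0(\pi_t)-N_t+o(N_t)\le-\frac{r_t}{C_1}+o(N_t).
$$

Also by (5.1), $\xi^*$ is within $o(1)$ of $\Xi(\pi_{t+1})$. Expanding a square with (5.3), and using $\langle v_t,Qv_t\rangle\le1$, gives for large $t$

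$$
r_{t+1}^2\le r_t^2-\frac{2\nu N_tr_t}{C_1}+\nu^2N_t^2+o(N_t^2)
\le r_t^2-2\nu N_t\Big(\frac{r_t}{C_1}-\nu N_t\Big).
$$

Suppose $4C_1C_2\nu\le1$. If $r_t\ge4C_1C_2\nu$, then $\nu N_t\le r_t/(2C_1)$, and $r_t^2$ decreases by at least $4C_2\gamma\nu^2$. Otherwise $N_t\le2C_2$, and $r_{t+1}^2\le C\nu^2$. Lemma A.2 therefore gives $\limsup_tr_t\le C\nu$.

The first inequality now follows from Lipschitz continuity. In particular $N_t\le C$ eventually, so $\xi_t$ is bounded and (5.3) gives the second inequality. Finally $\delta_t=O(Z_t)$, and the last two claims follow from (3.3). ∎

Let $F:=\{(p,\xi):N(p,\xi)=\gamma\}$ be the set of dual optima, a nonempty polytope. Define the potential

$$
\Psi_t:=\min_{(p,\xi)\in F}\Big[\langle\Gamma(p,\xi),w_t-\bar w\rangle+\sum_{i\in E}p_i\ln\frac{p_i}{\mu_i}+\frac{\epsilon_t}2|\xi|_Q^2\Big]. \tag{5.4}
$$

Let $(\hat p_t,\hat\xi_t)$ be a minimizer, and set $\hat g_t:=\Gamma(\hat p_t,\hat\xi_t)$. The two regularizers are weighted so that the minimizer tracks both components of the dual iterate.

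**Lemma 5.4.** *There is a function $\zeta$, depending only on $f$ and the norm, with $\zeta(\nu)\to0$ as $\nu\to0$, such that for all sufficiently small $\nu$,*

$$
\Psi_t=\ln(1/\epsilon_t)+O(1),\qquad \limsup_t\|\hat g_{t+1}-h_t\|_*\le\zeta(\nu).
$$

*Proof.* For strictly positive $\pi\in\Delta_E$, let

$$
d(\pi):=\min\{\mathrm{KL}(p\,\|\,\pi):N_0(p)=\gamma\},\qquad
\omega(\nu):=\sup\{d(\pi):N_0(\pi)\le(1+2\nu)\gamma\}.
$$

Then $\omega(\nu)\to0$ as $\nu\to0$. Indeed, any sequence $\pi^{(j)}$ with $N_0(\pi^{(j)})\to\gamma$ has a subsequence converging to some $p$ with $N_0(p)=\gamma$, and $\mathrm{KL}(p\,\|\,\pi^{(j)})\to0$ along that subsequence.

Since $y_t\in K$,

$$
\langle\Gamma(p,\xi),y_t\rangle=\sum_ip_i\langle a_i,y_t\rangle=\sum_ip_i\ln\frac{\mu_i}{Z_t\pi_{t,i}}.
$$

As $x_t\to0$ and $\epsilon_t\to0$, the objective in (5.4) equals $\mathrm{KL}(p\,\|\,\pi_t)-\ln Z_t+o(1)$, uniformly on $F$. By Lemma 5.3,

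$$
\Lambda_t:=\Psi_t+\ln\epsilon_t=d(\pi_t)+o(1)=\mathrm{KL}(\hat p_t\,\|\,\pi_t)+o(1). \tag{5.5}
$$

Using $(\hat p_t,\hat\xi_t)$ as a candidate at time $t+1$ gives $\Psi_{t+1}\le\Psi_t+\gamma\alpha_t$. Combining this with (2.2) and $\delta_t/\epsilon_t=N_t+o(1)$,

$$
\Lambda_{t+1}\le\Lambda_t+\alpha_t\big(\gamma-(1-\nu/2)N_t+o(1)\big).
$$

Note that $(1-\nu/2)(1+2\nu)\ge1+\nu/2$. So if $t$ is large and $N_t\ge(1+2\nu)\gamma$, then $\Lambda_t$ decreases by at least $\gamma\nu\alpha_t/4$. Otherwise $N_0(\pi_t)\le(1+2\nu)\gamma$, and $\Lambda_{t+1}\le\omega(\nu)+o(1)$. The iterates diverge, so $\sum_t\alpha_t=\infty$, and Lemma A.2 gives $\limsup_t\Lambda_t\le\omega(\nu)$. This proves the first claim.

By (5.5) and Pinsker's inequality, $\limsup_t\|\hat p_t-\pi_t\|_1\le\sqrt{2\omega(\nu)}$. With $p=\hat p_t$ fixed, the objective in (5.4) is $\frac{\epsilon_t}2|\xi-x_t/\epsilon_t|_Q^2$ plus a constant. Thus $\hat\xi_t$ is the projection of $x_t/\epsilon_t=\xi_t+o(1)$ onto $\Xi(\hat p_t)$. By (5.1) and Lemma 5.3,

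$$
|\hat\xi_t-\xi_t|_Q\le C_1\big(N(\hat p_t,\xi_t)-N_0(\hat p_t)\big)+o(1)
\le C\nu+C\|\hat p_t-\pi_t\|_1+o(1).
$$

Hence $\limsup_t\|\hat g_t-h_t\|_*\le C(\nu+\sqrt{\omega(\nu)})$. Since $\|h_{t+1}-h_t\|_*\le C\nu$ eventually, the second claim holds with $\zeta(\nu):=C(\nu+\sqrt{\omega(\nu)})$. ∎

*Proof of Theorem 5.2.* Let $\bar g$ be the image under $\Gamma$ of a point in the relative interior of $F$. For each vertex $v$ of the unit ball, the affine function $\langle\Gamma(\cdot),v\rangle$ is at most $\gamma$ on $F$. If it equals $\gamma$ at a relative interior point, it equals $\gamma$ throughout $F$. There are finitely many vertices, so for some $\tau>0$ every vertex is of one of two kinds:

- $\langle\Gamma(p,\xi),v\rangle=\gamma$ for all $(p,\xi)\in F$; or
- $\langle\bar g,v\rangle\le\gamma-\tau$.

Choose $\nu_0$ so that, for all $\nu\le\nu_0$, the preceding lemmas apply and $\zeta(\nu)<\tau/2$. By (5.2) and Lemma 5.4, for large $t$ every vertex $v$ maximizing $\langle g_t,\cdot\rangle$ has $\langle\hat g_{t+1},v\rangle\ge\gamma-\tau/2$. Every such vertex therefore satisfies

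$$
\gamma-\langle\hat g_{t+1},v\rangle\le\tfrac12\big(\gamma-\langle\bar g,v\rangle\big). \tag{5.6}
$$

Indeed, both sides vanish for the first kind, and the right side is at least $\tau/2$ for the second. Since $v_t$ is a convex combination of maximizing vertices, (5.6) also holds for $v_t$.

Define the accumulated deficit

$$
W_t:=\sum_{s<t}\alpha_s\big(\gamma-\langle\bar g,v_s\rangle\big)=\gamma S_t-\langle\bar g,w_t-w_0\rangle\ge0.
$$

Using $(\hat p_{t+1},\hat\xi_{t+1})$ as a candidate at time $t$ gives

$$
\Psi_{t+1}\ge\Psi_t+\alpha_t\langle\hat g_{t+1},v_t\rangle-C(\epsilon_t-\epsilon_{t+1}).
$$

Sum this inequality with (5.6), and bound $\Psi_t$ above using the point that defines $\bar g$. The result is

$$
\gamma S_t-\tfrac12W_t-O(1)\le\Psi_t\le\gamma S_t-W_t+O(1).
$$

Hence $W_t=O(1)$, and Lemma 5.4 gives $\gamma S_t\le\ln(1/\epsilon_t)+O(1)$. The margin bound follows from Proposition 4.1 and (3.4).

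For the second claim, convexity and Lemma 5.3 give $\epsilon_t-\epsilon_{t+1}\le\alpha_t\delta_t=O(\epsilon_t^2)$. With (3.4), this shows $\epsilon_t=\Theta(1/t)$. Thus $y_t\in K$ violates each of the constraints

$$
\|y\|\le\frac{\ln t}\gamma,\qquad \langle a_i,y\rangle\ge\ln t\quad(i\in E)
$$

by at most $O(1)$. These form a linear system on $K$ with fixed coefficients and solution set $(\ln t/\gamma)\,\mathcal U$. Theorem A.1 and the boundedness of $w_t-y_t$ finish the proof. ∎

### 5.3 The Spectral Norm

Some hypothesis on the norm is necessary. The spectral ball has both flat and curved directions. Its flat faces sustain the oscillation, and its curvature lets the oscillation tilt the steps consistently to one side.

**Theorem 5.5.** *There are a constant $c>0$ and a mixed logistic regression instance with three rows in $\mathbb R^{2\times2}$ such that, for every sufficiently small $\nu$, spectral descent with shrinkage $\nu$ and $w_0=0$ satisfies*

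$$
\limsup_{t\to\infty}M(w_t)\le(1-c\nu^2)\gamma.
$$

(The proof is in Appendix B.2.) The vanishing step sizes of Theorem 4.2 do recover $\gamma$ on this instance.

## 6 Normalized Steps

Sign and spectral descent are usually run with prescribed step lengths, such as $\alpha_t=(t+1)^{-1/2}$. On separable data, decaying schedules of this kind maximize the margin (Fan et al., 2025). On mixed data they keep the hard core oscillating at scale $\alpha_t$, which can overwhelm the gradient of the other examples.

The instances below use the logistic loss with equal weights on three rows $a,z,-z$. The last two represent one input with both labels. For such an instance,

$$
-\nabla f(w)=\tfrac13(qa-rz),\qquad q:=\frac1{1+e^{\langle a,w\rangle}},\quad r:=\tanh\frac u2,\quad u:=\langle z,w\rangle. \tag{6.1}
$$

**Theorem 6.1.** *Let $\kappa\in(0,1)$. For each of the $\ell^1$, $\ell^\infty$, and spectral norms, there is a mixed instance with three rows such that, for every $w_0$ and all positive step lengths with $\alpha_{t+1}/\alpha_t\to1$ and $t\alpha_t\to\infty$,*

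$$
\limsup_{t\to\infty}M(w_t)\le\kappa\gamma.
$$

The hypothesis includes constant steps and all multiples of $(t+1)^{-s}$ with $0<s<1$.

*Proof.* For $\ell^1$, take $a=(\kappa,\kappa,1,1)/2$ and $z=(2,-2,1,-1)/2$, so $\gamma=1/2$. By (6.1), every step increases a coordinate. Call it *ordinary* if that coordinate is one of the first two, and set $\kappa':=\kappa/2$.

For $\ell^\infty$, take $a=(\kappa,1,1)/3$ and $z=(0,2,-1)/3$. The vector $(1,\frac12,1)$ shows $\gamma\ge1/2$. The step direction is the sign of $(\kappa q,\ q-2r,\ q+r)$. Call it *ordinary* if it is $(1,-1,1)$ or $(1,1,-1)$, and set $\kappa':=\kappa/3$.

Call all other steps *exceptional*. Both instances have the following properties.

- An ordinary step changes $u$ by $\pm\alpha_t$ and increases $\langle a,w\rangle$ by $\kappa'\alpha_t$.
- An exceptional step occurs only when $|r|\le q$. It changes $u$ by $j\alpha_t$ with $|j|\in\{\frac13,\frac12,\frac23\}$, and increases $\langle a,w\rangle$ by an amount in $[\kappa'\alpha_t,\alpha_t]$.

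It follows that $q_t=O(e^{-\kappa'S_t})$. Since $t\alpha_t\to\infty$, one has $S_t/\ln t\to\infty$, and so $q_t=o(1/t)=o(\alpha_t)$. Thus $u_t=o(\alpha_t)$ at exceptional steps.

After an exceptional step and any fixed number of ordinary steps, the ratio of $u$ to the current step length is within $o(1)$ of $j+\mathbb Z$. It is therefore bounded away from zero. Hence the gaps between exceptional steps tend to infinity, and, since $\alpha_{t+1}/\alpha_t\to1$, their total length is $o(S_t)$. Consequently $\langle a,w_t\rangle=(\kappa'+o(1))S_t$.

On the other hand, $\|w_t\|=S_t+O(1)$, as witnessed by the sum of the coordinates for $\ell^1$ and by the first coordinate for $\ell^\infty$. Therefore $M(w_t)\to\kappa'\le\kappa\gamma$.

For the spectral norm, place the $\ell^\infty$ instance on the diagonal of $3\times3$ matrices. At most one diagonal entry of the gradient vanishes, so its polar factor is the diagonal matrix of signs. The argument then applies unchanged. ∎

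## A Supporting Results

**Theorem A.1** (Hoffman, 1952). *For every matrix $B$ there is a constant $C$ such that, whenever $\{z:Bz\le c\}$ is nonempty, every point $z'$ lies within distance $C\max_j\max\{(Bz'-c)_j,0\}$ of it.*

**Lemma A.2.** *Let $(\lambda_t)$ be bounded below, and let $\beta_t\ge0$ with $\sum_t\beta_t=\infty$. Suppose that for each large $t$, either $\lambda_{t+1}\le\lambda_t-\beta_t$ or $\lambda_{t+1}\le B+o(1)$. Then $\limsup_t\lambda_t\le B$.*

*Proof.* The second alternative occurs infinitely often, since otherwise $\lambda_t\to-\infty$. The sequence does not increase between its occurrences. ∎

## B Deferred Proofs

### B.1 Proof of Theorem 4.3

Choose integers $k>\ell\ge1$ such that $\gamma':=1-2\ell/k$ lies strictly between $1-\nu/2$ and $\min\{\theta,1\}$. Set

$$
\rho^*:=\frac{\nu\gamma'}{2-\nu},\qquad \tau:=\frac{\gamma'+\rho^*-1}2.
$$

Since $\gamma'+\rho^*=\gamma'/(1-\nu/2)>1$ and $\gamma'<1$, one has $0<\tau<\rho^*/2<1/2$.

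*The instance.* There is an *ordinary* column $(s,J)$ for each sign $s\in\{\pm1\}$ and each $J\subseteq[k]$ of size $\ell$. There is also a *special* column for each sign $s$. The rows are as follows.

- For each $i\in[k]$ there are $n_1$ copies of an *easy* row. Its entry is $-1$ in the columns $(s,J)$ with $i\in J$, and $+1$ in all other columns.
- A row of *type* $(\beta,\beta')\in\{\pm1\}^2$ has entry $s\beta$ in column $(s,J)$ and entry $s\beta'$ in special column $s$. There are $T+n_2$ copies of each type with $\beta=1$, and $T$ copies of each type with $\beta=-1$.

Fix positive integers $n_1,n_2$ with $|2n_2/(kn_1)-\rho^*|\le\tau$. The integer $T$ will be large.

The four types sum to zero, so all typed rows are in $H$. The average of the two special columns is zero on the typed rows and one on the easy rows. Hence $E$ consists of the easy rows, and $\gamma=1$. The inequality of arithmetic and geometric means gives $f_H\ge\ln(4T)$, so $\epsilon_0\le(2n_2+kn_1)/(4T)$ can be made arbitrarily small. The implied constants below are absolute.

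*The invariant.* Under AdaBoost's distribution at time $t$, let $\sigma_t$ be the mass of the easy rows. Let $r_t$ be the mass of the rows with $\beta=1$ minus the mass of those with $\beta=-1$, and set $\rho_t:=|r_t|/\sigma_t$. Note that

$$
\sigma_t=1-e^{-(f-f_H)(w_t)}\le\epsilon_t\le\epsilon_0.
$$

The following statements hold at time zero, and will be shown to persist:

1. no special column has been used;
2. the unnormalized margins of the easy rows differ by at most $8\epsilon_0$;
3. $|\rho_t-\rho^*|\le\tau$.

By the first, the distribution is symmetric in $\beta'$, so both special columns have correlation $\sigma_t$. By the second, column $(s,J)$ has correlation $sr_t+\sigma_t(\gamma'+O(\epsilon_0))$. Among ordinary columns, the absolute correlation is thus maximized by taking $s=\operatorname{sign}r_t$ and letting $J$ consist of $\ell$ easy rows with largest margin. This correlation is

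$$
\sigma_t\big(\rho_t+\gamma'+O(\epsilon_0)\big)\ge\sigma_t\big(1+\tau-O(\epsilon_0)\big)>\sigma_t.
$$

So such a column is selected, with a positive coefficient, and the first statement persists.

Moreover $\delta_t\le(\rho_t+1)\sigma_t\le3\sigma_t$, so $\alpha_t\le4\sigma_t\le4\epsilon_0$. The step lowers the $\ell$ largest easy margins by $\alpha_t$ and raises the others by $\alpha_t$. Their new spread is at most the larger of the old spread and $2\alpha_t$, so the second statement persists.

Finally, the update of the distribution gives $\sigma_{t+1}=\sigma_t(1+O(\sigma_t))$ and

$$
sr_{t+1}=\frac{|r_t|\cosh\alpha_t-(1-\sigma_t)\sinh\alpha_t}{\cosh\alpha_t-\delta_t\sinh\alpha_t}=|r_t|-\alpha_t+O(\sigma_t^2).
$$

As $\alpha_t=\nu\sigma_t(\rho_t+\gamma'+O(\epsilon_0))$, it follows that

$$
\rho_{t+1}=|\nu\gamma'-(1-\nu)\rho_t|+O(\epsilon_0).
$$

Since $\rho^*=\nu\gamma'-(1-\nu)\rho^*$, this yields $|\rho_{t+1}-\rho^*|\le(1-\nu)\tau+O(\epsilon_0)$, which is at most $\tau$ for large $T$.

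*The margin.* Only ordinary columns are ever used, and each has average $\gamma'$ over the easy rows. Hence $M(w_t)\le\gamma'<\theta$ for all $t\ge1$. ∎

### B.2 Proof of Theorem 5.5

Represent symmetric predictors and symmetric data matrices, respectively, as

$$
\begin{pmatrix}w^1+w^2&w^3\\ w^3&w^1-w^2\end{pmatrix},\qquad
\frac12\begin{pmatrix}g^1+g^2&g^3\\ g^3&g^1-g^2\end{pmatrix},
$$

where superscripts denote coordinates. The trace pairing becomes the usual inner product on $\mathbb R^3$. The spectral and nuclear norms become

$$
\|w\|=|w^1|+|(w^2,w^3)|,\qquad \|g\|_*=\max\{|g^1|,\ |(g^2,g^3)|\}.
$$

A step with shrinkage $\nu$ adds either $\nu(g^1,0,0)$ or $\nu(0,g^2,g^3)$, whichever is longer. At a tie, it adds one of these or their average. In particular, the iterates remain symmetric.

Take the rows $a,z,-z$ with $a=(5,3,4)/5$ and $z=(-3,1,0)/5$. The predictor $(1,3,4)/6$ has norm one, is orthogonal to $z$, and has margin $1=\|a\|_*$. Thus the instance is mixed and $\gamma=1$. With $\varphi(w):=4w^2-3w^3$,

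$$
\|w\|-\langle a,w\rangle\ge|(w^2,w^3)|-\frac{3w^2+4w^3}5\ge\frac{\varphi(w)^2}{50\|w\|}. \tag{B.1}
$$

In the notation of (6.1), put $\xi_t:=r_t/q_t$, so that

$$
g_t=\frac{q_t}{15}\,(5+3\xi_t,\ 3-\xi_t,\ 4).
$$

The squared lengths of the two blocks of this vector differ by a positive multiple of $36\xi_t+8\xi_t^2$. For small $|\xi_t|$, the first block is therefore chosen when $\xi_t>0$, and the second when $\xi_t<0$.

Let $\eta:=\nu/150$, and suppose $|\xi_t|\le16\eta$. A step in the first block changes $u$ by $-6\eta q_t(5+3\xi_t)$, and a step in the second changes it by $2\eta q_t(3-\xi_t)$. Any step multiplies $q$ by $1+O(\eta)$. Hence, with absolute implied constants,

$$
\xi_{t+1}=\xi_t+j_t\eta+O(\eta^2),\qquad
j_t\in\begin{cases}\{-15\}&\text{if }\xi_t>0,\\ \{3\}&\text{if }\xi_t<0,\\ \{-15,-6,3\}&\text{if }\xi_t=0.\end{cases}
$$

Since $\xi_0=0$, induction gives $\xi_t\in[-16\eta,4\eta]$ for all $t$, provided $\nu$ is small. A step with $j_t=3$ raises $\xi$ by at least $2\eta$, so at most nine such steps occur consecutively. Every other step is followed by $\xi_{t+1}\le-5\eta$. Thus among any eleven consecutive iterates, one has $\xi_t\le-5\eta$.

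When $\xi_t\ge0$, the step leaves $\varphi$ unchanged. When $\xi_t<0$, it increases $\varphi$ by

$$
\frac{4\nu q_t}{15}|\xi_t|\ge\frac23|\xi_t|\,\alpha_t.
$$

Consecutive step lengths have ratio $1+O(\eta)$. Summing over blocks of eleven steps therefore gives $\varphi(w_t)\ge c'\nu S_t-O(1)$ for an absolute constant $c'>0$. Since $\|w_t\|\le S_t$ and $S_t\to\infty$, inequality (B.1) yields

$$
\limsup_{t\to\infty}M(w_t)\le1-\frac{(c'\nu)^2}{50}.\qquad∎
$$
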